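\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\title{Identifying Mixtures of Feature Context Effects\\ in Discrete Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much people care about a feature often depends on the options in front of them, and different people respond to those options in different ways. The parameters of a model of such effects can be interpreted only if the observed choice sets determine them. Tomlinson and Benson showed that a span condition characterizes identifiability of their linear context logit (LCL), and left open the case of their mixture model, the decomposed LCL (DLCL). We extend their theorem from one component to any number. When the features satisfy no integer relations, a condition on bases of feature differences is necessary and sufficient for generic local identifiability, and a redundant form of it gives generic global identifiability. For the DLCL with $d\ge2$ generic features and disjoint choice sets, we obtain an exact answer: almost every parameter is uniquely determined if and only if $\sum_C(|C|-1)\ge 2d^2+d$ and $\sum_C\min(|C|-1,d^2)>2d^2$.
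\end{abstract}

\section{Introduction}

A traveler comparing luxury hotels may weigh price differently from one comparing hostels. Dependence of this kind on the available options, or \emph{choice set}, is called a \emph{context effect}. Tomlinson and Benson~\cite{tb} proposed two models that read such effects off item features. In the linear context logit (LCL), the preference vector is an affine function of the mean features of the choice set. The decomposed linear context logit (DLCL) is a mixture of $d$ logits, one per feature, each responding only to the mean of its own feature.

The purpose of these models is to have parameters with a meaning, so it matters whether two parameter values can explain the same choices. The main theorem of~\cite{tb} settles this for the LCL with a span condition. Its proof takes logarithms of probability ratios, which turns the problem into a linear system. That step is unavailable for a mixture, and identifiability of the DLCL is posed in~\cite{tb} as an open problem. The gap is significant, since the DLCL has the best likelihood on most of the datasets studied there.

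\xhdr{The present work: identifiability with any number of components}
We study mixtures of $K$ logits in which each component has its own design matrix. This class includes the LCL, the DLCL and mixtures of LCLs. A dataset is \emph{nonresonant} if, within each component, the differences of the design vectors satisfy no integer relation. For the models just named with $d\ge2$, this holds for almost all features whenever two choice sets share at most one item. We prove three theorems.

First, a nonresonant dataset identifies the mixture locally, at almost every parameter, if and only if one can choose a basis of differences for each component so that these bases are independent in a combinatorial sense (Theorem~\ref{thm:local}). For $K=1$, nonresonance is not needed and we recover the theorem of~\cite{tb}. For pairwise comparisons, the condition becomes a system of rank inequalities.

Second, if this condition survives the removal of any one choice set, then the mixture is globally identifiable up to relabeling. A variant requires only that no single item be indispensable (Theorem~\ref{thm:global}).

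Third, for disjoint choice sets of arbitrary sizes and almost all features, we give necessary and sufficient conditions for both local and global identifiability of the DLCL (Theorem~\ref{thm:dlcl}). Three large choice sets are enough for every $d\ge2$ and two are not, whereas the LCL requires $d+1$. With pairs, the exact number is $2d^2+d$. We also show that the pairwise comparisons among $n$ generic items identify the DLCL exactly when $n\ge2d+1$.

\xhdr{Additional related work}
Linear rank conditions are known for other single-component models, including the context-dependent random utility model~\cite{spu} and the Plackett--Luce model with features~\cite{zlx}. The mixture results of~\cite{zlx} use complete rankings. Gr\"un and Leisch~\cite{gl} give sufficient conditions for mixtures of multinomial logits, and mixtures of two logits without features are treated in~\cite{ckt,tang,zzll}. Bing et al.~\cite{bbnw} obtain identifiability of softmax mixtures as the size of one random choice set grows. The results of~\cite{ddn,lzb} on mixtures of logistic regressions assume a sufficiently rich covariate distribution. For a general analytic model with $P$ parameters, Sontag~\cite{sontag} shows that $2P+1$ generic experiments separate all parameters that any experiments can separate. His conclusion covers all parameters, but it does not decide whether a given dataset suffices. We know of no earlier characterization for the DLCL.

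Several of our tools have precedents. The use of Cauchy--Binet to relate generic ranks to unions of bases is classical in matroid theory, and our passage to faces of a product of simplices is close in spirit to Draisma's tropical method~\cite{draisma}. The Hessian test in Section~\ref{sec:global} is an analytic form of the shared stress kernel criterion in rigidity theory~\cite{connelly,ght} and of the contact locus criterion for tensors~\cite{co}; see~\cite{cmnt} for the connection. The linear span of contact loci is studied in~\cite{cc}. Redundancy as a route to uniqueness appears in~\cite{hendrickson}, as a necessary condition for global rigidity, and in~\cite{cm}, for secant varieties. Those works concern algebraic models. Our models are transcendental, their components differ from one another, and we need as little as one spare probability.

\section{Discrete Choice Background}

Each item $i$ has a feature vector $x_i\in\R^d$, and $x_C$ denotes the mean of these vectors over a choice set $C$. As in~\cite{tb}, identifiability concerns the exact choice probabilities on the family $\CC$ of distinct choice sets in a dataset. We assume $|C|\ge2$ for all $C\in\CC$ and put
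\[
m=|\CC|,\qquad N=\sum_{C\in\CC}(|C|-1).
\]
Thus $N$ counts the free choice probabilities.

A \emph{slot} is a pair $s=(i,C)$ with $i\in C$, and $E$ is the set of slots. A vector in $\R^E$ has one \emph{block} for each choice set. Let $U$ be the $E\times m$ matrix whose column $U_C$ is the indicator of block $C$. Let $V\subseteq\R^E$ be the space of vectors whose block sums are all equal, so $\dim V=N+1$. Let $\Delta\subset V$ consist of the nonnegative vectors with block sums $1$.

A logit model turns utilities $u\in\R^E$ into probabilities $\sigma(u)\in\Delta$ by
\[
\sigma(u)_{i,C}=\frac{\exp(u_{i,C})}{\sum_{j\in C}\exp(u_{j,C})}.
\]
Two utility vectors give the same probabilities exactly when their difference is constant on each block. The derivative of $\sigma$ at $u$ is the symmetric matrix
\[
J(p)=\diag(p)-\diag(p)UU^\top\diag(p),\qquad p=\sigma(u).
\]
We write $e_s$ or $e_a$ for standard basis vectors. ``Almost all'' refers to Lebesgue measure. We often use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

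\section{Mixture Models of Feature Context Effects}

A \emph{logit mixture} has known design matrices $Z_k\in\R^{E\times r_k}$, with $r_k\ge1$ and rows $z^k_{i,C}$, for $k=1,\dots,K$. Its parameters are coefficient vectors $w_k\in\R^{r_k}$ and weights $\pi_k\ge0$ with sum $1$. Its choice probabilities are
\[
\Phi(\pi,w)=\sum_{k=1}^K\pi_k\,\sigma(Z_kw_k).
\]
Let $L_k$ be the column space of $[U\ Z_k]$. It consists of the utility vectors that component $k$ can express, up to block constants.

\subsection{Context Mixtures}

In a \emph{context mixture of order $h$}, component $k$ responds to the means of a set $Q_k$ of $h-1$ features:
\[
z^k_{i,C}=\begin{bmatrix}(x_C)_{Q_k}\\1\end{bmatrix}\otimes x_i,\qquad r_k=dh.
\]
The LCL has preference vector $\theta+Ax_C$ and is the case $K=1$, $h=d+1$. Larger $K$ gives mixtures of LCLs, and $h=1$ gives the discrete mixed logit. Component $k$ of the DLCL has preference vector $B_k+A_k(x_C)_k$, where $A_k,B_k\in\R^d$. The DLCL is therefore the case $K=d$, $Q_k=\{k\}$, $h=2$, and it has $2d^2+d-1$ free parameters.

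Call two distinct parameter values \emph{twins} if they give the same choice probabilities. When $K\ge2$, some parameters have twins on every dataset, for instance those with a zero weight. We therefore use the usual generic notions. A mixture is
\begin{itemize}
\item \emph{locally identifiable} if almost every parameter has a neighborhood containing none of its twins;
\item \emph{globally identifiable} if almost every parameter has no twin;
\item \emph{globally identifiable up to relabeling} if, for almost every $(\pi,w)$ and every twin $(\pi',w')$, there is a permutation $\tau$ with $L_{\tau(k)}=L_k$, $\pi'_{\tau(k)}=\pi_k$ and $\sigma(Z_{\tau(k)}w'_{\tau(k)})=\sigma(Z_kw_k)$ for all $k$.
\end{itemize}
Twins are not required to be generic. Since $\Phi$ is homogeneous in $\pi$ and its block sums equal $\sum_k\pi_k$, these notions do not change if we drop the constraint $\sum_k\pi_k=1$. We drop it in Sections~\ref{sec:local} and~\ref{sec:global}.

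\subsection{Nonresonant Datasets}

A dataset is \emph{nonresonant} for a mixture if $Z_k^\top\nu\ne0$ for every $k$ and every nonzero $\nu\in\mathbb Z^E$ with zero block sums. This is independence over the rationals only. The design vectors may satisfy many real linear relations, and these will decide identifiability.

\begin{proposition}\label{prop:nonres}
For a context mixture, almost all features give a nonresonant dataset in each of the following cases.
\begin{enumerate}
\item[(i)] The choice sets are pairwise disjoint.
\item[(ii)] We have $d,h\ge2$, and for each item, the incidence vectors $\mathbf 1_C$ of the sets containing it are linearly independent. The latter holds if any two sets share at most one item.
\end{enumerate}
\end{proposition}

\begin{proof}
There are countably many $\nu$, so it suffices to show that each $Z_k^\top\nu$ is a nonzero polynomial in the features. In case (i), its last $d$ coordinates are $\sum_{(i,C)}\nu_{i,C}x_i$, in which each item occurs once. In case (ii), take $a\in Q_k$ and $b\ne a$. One coordinate of $Z_k^\top\nu$ is
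\[
\sum_{i,j}(x_i)_b(x_j)_a\sum_{C\ni i,j}\frac{\nu_{i,C}}{|C|}.
\]
If this polynomial is zero, then $\sum_{C\ni i}\nu_{i,C}\mathbf 1_C/|C|=0$ for every $i$, so $\nu=0$.
\end{proof}

\section{Local Identifiability of Logit Mixtures}\label{sec:local}

This section gives our necessary and sufficient condition (Theorem~\ref{thm:local}), followed by a simpler form for pairwise comparisons (Proposition~\ref{prop:pairs}).

A \emph{selection} is a set $T\subseteq E$ that meets every block. Write $T_C=\{i:(i,C)\in T\}$ and pick an anchor $t_C\in T_C$ for each $C$. The selection is a \emph{basis for component $k$} if the differences
\[
z^k_{i,C}-z^k_{t_C,C}\qquad(C\in\CC,\ i\in T_C\setminus\{t_C\})
\]
form a basis of $\R^{r_k}$. Equivalently, the rows of $[U\ Z_k]$ indexed by $T$ form an invertible matrix, so the anchors do not matter.

Let $V_T$ be the space of vectors in $V$ supported on $T$. A \emph{certificate} is a tuple $(T^1,\dots,T^K)$ such that each $T^k$ is a basis for component $k$ and
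\[
V_{T^1}+\dots+V_{T^K}\quad\text{is a direct sum.}
\]
The first requirement involves the features, one component at a time. The second involves only the way the selections overlap.

\begin{theorem}\label{thm:local}
Suppose that $K=1$ or that the dataset is nonresonant. Then a logit mixture is locally identifiable if and only if it has a certificate. A certificate is necessary on every dataset, and when $K=1$ it implies that no parameter has a twin.
\end{theorem}

For the LCL, a certificate exists exactly when the vectors $\left[\begin{smallmatrix}x_C\\1\end{smallmatrix}\right]\otimes(x_i-x_C)$ span $\R^{d^2+d}$. So Theorem~\ref{thm:local} contains the main theorem of~\cite{tb}.

We prepare for the proof with three lemmas. Define
\[
M_k(p)=[\,p\ \ J(p)Z_k\,],\qquad M(p_1,\dots,p_K)=[\,M_1(p_1)\ \cdots\ M_K(p_K)\,].
\]
For positive weights, the Jacobian of $\Phi$ is $M$ evaluated at $p_k=\sigma(Z_kw_k)$, up to positive scalings of the columns. Our plan is to analyze $M$ for arbitrary $p_k\in\Delta$ and then return to the probabilities that the model can produce.

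For a selection $T$, let $W_T$ be the matrix with columns $\sum_Ce_{t_C,C}$ and $e_{i,C}-e_{t_C,C}$ for $i\in T_C\setminus\{t_C\}$. These columns form a basis of $V_T$. We write $\wedge X$ for the exterior product of the columns of a matrix $X$.

\begin{lemma}\label{lem:expand}
There are nonzero constants $c_{k,T}$ such that, for all $p\in\Delta$,
\[
\wedge M_k(p)=\sum_{T\text{ a basis for }k}c_{k,T}\Big(\prod_{s\in T}p_s\Big)\,{\wedge W_T}.
\]
\end{lemma}

\begin{proof}
Fix $C_1\in\CC$. Let $S$ have rows $(U_C-U_{C_1})^\top$ for $C\ne C_1$, so that $\ker S=V$. Let $Y$ be any $(r_k+1)\times E$ matrix and put $P=\left[\begin{smallmatrix}S\\Y\end{smallmatrix}\right]$. Block triangularity gives
\begin{equation}\label{eq:tri}
\det(P\,[X\ X'])=\det(YX')\qquad\text{whenever }SX=I\text{ and }SX'=0.
\end{equation}
In the matrix $\diag(p)[U\ Z_k]$, subtracting combinations of the first $m$ columns turns $\diag(p)Z_k$ into $J(p)Z_k$. We can also replace column $C_1$ by the sum of the first $m$ columns, which is $p$. The remaining columns $\diag(p)U_C$, $C\ne C_1$, can serve as $X$ in~\eqref{eq:tri}. By Cauchy--Binet,
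\[
\pm\det(YM_k(p))=\det\big(P\diag(p)[U\ Z_k]\big)
=\sum_{|T|=m+r_k}\det(P_{\cdot,T})\Big(\prod_{s\in T}p_s\Big)\det([U\ Z_k]_{T,\cdot}).
\]
The last factor is nonzero exactly when $T$ is a basis. For such $T$, column operations of determinant $\pm1$ turn $(e_s)_{s\in T}$ into $[X\ W_T]$ with $X=(e_{t_C,C})_{C\ne C_1}$. Hence $\det(P_{\cdot,T})=\pm\det(YW_T)$. The signs do not depend on $p$ or $Y$. Letting $Y$ range over coordinate projections proves the identity.
\end{proof}

\begin{lemma}\label{lem:rank}
The matrix $M$ has full column rank at some point of $\Delta^K$ if and only if there is a certificate.
\end{lemma}

\begin{proof}
Take the exterior product of the $K$ expansions in Lemma~\ref{lem:expand}. The term indexed by $(T^1,\dots,T^K)$ is a multiple of $\wedge[W_{T^1}\cdots W_{T^K}]$, which is nonzero exactly when the tuple is a certificate. Without a certificate, $\wedge M$ is therefore identically zero. Given a certificate, choose $p_k\in\Delta$ with support $T^k$. All bases for component $k$ have the same size, so only the term of this certificate survives.
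\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose the dataset is nonresonant and $F$ is a polynomial that is not identically zero on $\Delta^K$. Then $F(\sigma(Z_1w_1),\dots,\sigma(Z_Kw_K))\ne0$ for almost all $w$.
\end{lemma}

\begin{proof}
Multiply the monomials of $F$ by powers of block sums to make $F$ homogeneous in each of the $Km$ blocks. This does not change its values on $\Delta^K$. Up to a positive factor, the expression in the lemma is now
\[
\sum_\alpha F_\alpha\exp\Big(\sum_k\alpha_k^\top Z_kw_k\Big),
\]
where $\alpha=(\alpha_1,\dots,\alpha_K)$ ranges over the exponents of $F$. Two exponents differ by integer vectors with zero block sums, so nonresonance makes these exponentials distinct. Distinct exponentials are linearly independent. The sum is thus a nonzero analytic function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If there is no certificate, the Jacobian of $\Phi$ is nowhere injective, by Lemma~\ref{lem:rank}. It attains its maximal rank on an open set of full measure. By the constant rank theorem, every point of that set lies on a curve of twins.

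If there is a certificate and the dataset is nonresonant, apply Lemma~\ref{lem:transfer} to $\det(M^\top M)$. The Jacobian is injective almost everywhere, and $\Phi$ is injective near each such point.

If $K=1$ and there is a certificate, then $[U\ Z_1]$ has full column rank. So $Z_1(w-w')$ is constant on each block only when $w=w'$.
\end{proof}

The proof of Lemma~\ref{lem:transfer} uses only vectors $\nu$ whose entries are at most $\deg F$ in absolute value. Here and in the next section, $\deg F$ is bounded in terms of $r_1,\dots,r_K$. Only finitely many integer relations therefore need to be excluded, and the results also apply to rational features that avoid them.

The next lemma is a convenient way to build certificates. Its proof also allows blocks with a single slot.

\begin{lemma}\label{lem:intervals}
Let $b_{k,C}\ge0$ be integers with $\sum_kb_{k,C}\le|C|-1$ for all $C$ and $\sum_{k,C}b_{k,C}+K-1\le N$. Then there are selections with $|T^k_C|=b_{k,C}+1$ for which $\sum_kV_{T^k}$ is direct. Conversely, both inequalities hold for any such selections.
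\end{lemma}

\begin{proof}
Assign each of the numbers $1,\dots,K-1$ to a choice set, giving at most $|C|-1-\sum_kb_{k,C}$ of them to $C$. Order the items of each $C$ and lay out $T^1_C,\dots,T^K_C$ as consecutive intervals. Start $T^{k+1}_C$ at the last item of $T^k_C$, unless $k$ was assigned to $C$, in which case start it at the following item. These intervals fit in $C$.

Suppose $\sum_ky_k=0$, where $y_k\in V_{T^k}$ has block sums $\eta_k$. In the set to which $k$ was assigned, summing the coordinates through the end of $T^k_C$ gives $\eta_1+\dots+\eta_k=0$. Summing a whole block gives the same equation for $k=K$. Hence all $\eta_k$ vanish. In each block, $T^1_C$ meets later intervals in at most one item, so $y_1$ has at most one nonzero entry there. Its block sums are zero, so $y_1=0$. Repeating the argument gives $y_k=0$ for all $k$.

For the converse, the vectors supported on $T^k_C$ with sum zero form a subspace of $V_{T^k}$ of dimension $b_{k,C}$. These $K$ subspaces are independent inside a space of dimension $|C|-1$. The second inequality is $\sum_k\dim V_{T^k}\le\dim V$.
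\end{proof}

\begin{proposition}\label{prop:pairs}
Suppose all choice sets are pairs. For $\mathcal S\subseteq\CC$, let $\rho_k(\mathcal S)$ be the rank of the vectors $z^k_{i,C}-z^k_{j,C}$ with $C=\{i,j\}\in\mathcal S$. A certificate exists if and only if
\begin{equation}\label{eq:pairs}
m\ge\sum_kr_k+K-1\qquad\text{and}\qquad|\CC\setminus\mathcal S|\ge\sum_k\big(r_k-\rho_k(\mathcal S)\big)\ \text{ for all }\mathcal S\subseteq\CC.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:intervals}, a certificate exists exactly when the first inequality holds and there are $K$ disjoint subfamilies of $\CC$, the $k$th of which has differences forming a basis of $\R^{r_k}$. The matroid union theorem~\cite[Chapter 42]{schrijver} states that the largest union of $K$ sets, the $k$th independent for $\rho_k$, has size $\min_{\mathcal S}\big(|\CC\setminus\mathcal S|+\sum_k\rho_k(\mathcal S)\big)$. The subfamilies exist exactly when this size is $\sum_kr_k$.
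\end{proof}

\begin{example}
Nonresonance cannot simply be omitted from Theorem~\ref{thm:local}. Take $K=2$, $d=h=1$ and three pairs, each with feature difference $1$. Condition~\eqref{eq:pairs} holds. However, the three pairs have the same choice probabilities, and one number cannot locally identify three parameters.
\end{example}

\section{Global Identifiability of Logit Mixtures}\label{sec:global}

Theorem~\ref{thm:local} leaves room for twins far from the true parameter. We now show that a small amount of redundancy removes them. Say that a certificate \emph{avoids} a slot if none of its selections contains that slot.

\begin{theorem}\label{thm:global}
A logit mixture on a nonresonant dataset is globally identifiable up to relabeling under either of the following conditions.
\begin{enumerate}
\item[(a)] For every $C\in\CC$, the dataset with $C$ removed has a certificate.
\item[(b)] Every slot is avoided by some certificate, and every $0/1$ vector in any $L_k$ is constant on each block.
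\end{enumerate}
\end{theorem}

For pairs, condition (a) says that the inequalities~\eqref{eq:pairs} are strict, apart from the one with $\mathcal S=\CC$. Condition (b) will give sharp counts for larger sets.

The proof rests on two lemmas about second derivatives. As before, we first allow arbitrary utilities $u=(u_1,\dots,u_K)\in(\R^E)^K$ and write $p_k=\sigma(u_k)$. Let $\TT(u)$ be the column space of $M(p_1,\dots,p_K)$, and let $\Omega(u)$ be its orthogonal complement in $\R^E$. For $\omega\in\R^E$, the function $f_\omega(v)=\langle\omega,\sigma(v)\rangle$ has gradient $g^\omega(q)=J(q)\omega$, where $q=\sigma(v)$. Explicitly,
\begin{equation}\label{eq:g}
g^\omega_{i,C}(q)=q_{i,C}(\omega_{i,C}-\mu_C),\qquad\mu_C=\sum_{j\in C}q_{j,C}\,\omega_{j,C}.
\end{equation}
Define
\[
H_k(\omega)=Z_k^\top\,\nabla^2f_\omega(u_k)\,Z_k,\qquad\NN_k(u)=\bigcap_{\omega\in\Omega(u)}\ker H_k(\omega).
\]
The entries of $H_k(\omega)$ are polynomial in $p_k$ and linear in $\omega$. Call $u$ \emph{rigid} if $M$ has full column rank and $\NN_k(u)=0$ for all $k$.

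\begin{lemma}\label{lem:rigid}
Under (a) or (b), there is a polynomial $F$, not identically zero on $\Delta^K$, such that $u$ is rigid whenever $F(p_1,\dots,p_K)\ne0$.
\end{lemma}

\begin{proof}
Under either condition, Lemma~\ref{lem:rank} shows that $\det(M^\top M)$ is not identically zero on $\Delta^K$. Where it is nonzero, the columns of the polynomial matrix
\[
\det(M^\top M)I-M\adj(M^\top M)M^\top
\]
span $\Omega$. Stack the matrices $H_k(\omega)$ over these columns $\omega$, and let $r_k-\gamma_k$ be the largest rank of the stack on $\Delta^K$. For each $k$ choose a minor of that size that is not identically zero. Let $F$ be the product of these minors and $\det(M^\top M)$. On the open dense set $\mathcal U=\{u:F\ne0\}$, the matrix $M$ has full column rank and $\dim\NN_k=\gamma_k$. We must prove that every $\gamma_k$ is zero.

\medskip\noindent\emph{Step 1: choosing a base point.}
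Under (a), Lemma~\ref{lem:rank} shows that, for almost all $u$, the matrix $M$ keeps full column rank after any one block of rows is deleted. Then $\TT(u)$ contains no nonzero vector supported on a single block. Consequently, the restriction of $\Omega(u)$ to each block $C$ is all of $\R^C$. Also $L_k\ne\R^E$, since $J(p_k)L_k\subseteq\TT(u)$. Fix such a $u\in\mathcal U$ with no $p_k$ equal to $(\frac12,\frac12)$ on a pair. If all sets are pairs, write the blocks of $p_k$ as $(a_C,1-a_C)$ and require in addition that, for each $k$,
\begin{equation}\label{eq:avoid}
\text{the vector with blocks }\big((1-2a_C)^{-1},\,0\big)\text{ is not in }L_k.
\end{equation}
This excludes only a null set, because $L_k$ is a proper subspace containing the block constants.

Under (b), fix $k$ and a slot $s$, and take a certificate avoiding $s$. Append the column $e_s$ to $Z_k$ and add $s$ to $T^k$. The result is a basis for the enlarged component. The sum of the spaces remains direct, since only the one new direction has a nonzero coordinate at $s$. By Lemma~\ref{lem:rank}, $J(p_k)e_s\notin\TT(u)$ for almost all $u$. Fix $u\in\mathcal U$ with this property for all $k$ and $s$. Each functional $\omega\mapsto g^\omega_s(p_k)$ is then nonzero on $\Omega(u)$. Hence, for each $k$, there is $\omega\in\Omega(u)$ such that $g^\omega(p_k)$ has no zero entry.

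\medskip\noindent\emph{Step 2: the contact manifolds.}
Let $\omega\in\Omega(u)$. The derivative of the row vector $\omega^\top M_l$ as $u_l$ moves in the direction $Z_lv_l$ is
\begin{equation}\label{eq:dM}
\big(0,\ v_l^\top H_l(\omega)\big).
\end{equation}
The same formula holds at all nearby points of $\mathcal U$. Therefore the Grassmannian-valued map $w\mapsto\TT(u_1,\dots,u_k+Z_kw,\dots,u_K)$ has constant rank $r_k-\gamma_k$ near $0$. Its local fiber $\Gamma_k$ through $0$ is an analytic manifold with tangent space $\NN_k(u)$. Put
\[
X_k=\sigma(u_k+Z_k\Gamma_k),\qquad\Lambda_k=\R p_k+J(p_k)Z_k\NN_k(u),\qquad\Lambda=\bigoplus_k\Lambda_k.
\]
Since $M$ has full column rank, $X_k$ is a manifold of dimension $\gamma_k$, the space $\Lambda_k$ has dimension $\gamma_k+1$, and the sum is direct. For $q\in X_k$, the columns of $M_k(q)$ lie in $\TT(u)$. We shrink $X_k$ around $p_k$ when needed.

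Take any direction $\delta\in(\R^E)^K$. Let $\omega(t)$ be the orthogonal projection of $\omega$ onto $\Omega(u+t\delta)$, and let $\dot\omega$ be its derivative at $0$. We claim that
\begin{equation}\label{eq:key}
\langle\dot\omega,q\rangle=-\langle g^\omega(q),\delta_k\rangle\qquad\text{for all $k$ and all }q\in X_k.
\end{equation}
To see this, consider the map that sends $(t,w)$ to $t$ together with the value of $\TT$ at $u+t\delta$ with $Z_kw$ added to the $k$th component. It has constant rank near $(0,0)$. By the constant rank theorem, each $w\in\Gamma_k$ near $0$ extends to a smooth curve $w(t)$ with $(t,w(t))$ in the same fiber as $(t,0)$. Along this curve,
\[
\big\langle\omega(t),\ \sigma(u_k+t\delta_k+Z_kw(t))\big\rangle=0.
\]
Differentiating at $0$ and using $\omega^\top J(q)Z_k=0$ gives~\eqref{eq:key}. Both sides are bilinear in $(\omega,\delta)$, so one neighborhood works for all choices.

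Next we show that $X_k\subseteq\Lambda$. Write $q\in X_k\subseteq\TT(u)$ as $\sum_l(\alpha_lp_l+J(p_l)Z_l\beta_l)$, and take $\delta_l=Z_lv_l$ for all $l$. The right side of~\eqref{eq:key} is zero. Differentiating $\omega(t)^\top M=0$ and using~\eqref{eq:dM} shows that the left side is $-\sum_lv_l^\top H_l(\omega)\beta_l$. Since $v_l$ and $\omega$ are arbitrary, $\beta_l\in\NN_l(u)$, as required.

Let $G_k$ be the span of the functions $g^\omega_s$ on $X_k$, over all $\omega\in\Omega(u)$ and $s\in E$. Let $\mathcal A_k$ be the space of linear functionals on $\Lambda$ that vanish on $X_l$ for every $l\ne k$. Applying~\eqref{eq:key} with $\delta_k=e_s$ and all other $\delta_l=0$ shows that every function in $G_k$ is the restriction of a member of $\mathcal A_k$. A functional that vanishes on $X_l$ vanishes on $p_l$ and on the tangent space of $X_l$ there, hence on $\Lambda_l$. Therefore
\begin{equation}\label{eq:dims}
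\dim G_k\le\dim\mathcal A_k\le\gamma_k+1.
\end{equation}

\medskip\noindent\emph{Step 3: equality holds in~\eqref{eq:dims}.}
Suppose instead that $\dim G_k\le\gamma_k$.

Under (a), we can choose $\omega\in\Omega(u)$ equal to $e_{j,C}$ on block $C$. By~\eqref{eq:g}, $G_k$ then contains $q_{i,C}q_{j,C}$ for all $i\ne j$ in $C$. Let $\psi(q)$ list all these products, over all blocks. The logarithmic derivative of such a product at $p_k$ along a tangent vector $\dot q$ is $y_{i,C}+y_{j,C}$, where $y=\dot q/p_k$ entrywise. If all these sums vanish, then $\dot q=0$. This is immediate on blocks with at least three items, and on pairs it follows from $a_C\ne\frac12$. Thus $\psi$ immerses $X_k$ near $p_k$ into a linear space of dimension at most $\gamma_k$. Its derivative must map onto that space, which contains $\psi(p_k)$. So some tangent vector $\dot q=J(p_k)Z_kv$ satisfies
\[
y_{i,C}+y_{j,C}=1\qquad\text{for all $C$ and all $i\ne j$ in $C$.}
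\]
On a block with at least three items this forces $y=\frac12$, which is impossible because $\dot q$ has zero block sums. If all blocks are pairs, it says that the two entries of $Z_kv$ in block $C$ differ by $(1-2a_C)^{-1}$. This contradicts~\eqref{eq:avoid}.

Under (b), choose $\omega$ so that $g^\omega$ has no zero entry on $X_k$. The map $g^\omega$ has finite fibers on $X_k$. Indeed, given its value $g$, we have $q_{i,C}=g_{i,C}/(\omega_{i,C}-\mu_C)$, where $\mu_C$ is one of the finitely many solutions of $\varphi_C(\mu)=1$ for the rational function
\[
\varphi_C(\mu)=\sum_{i\in C}\frac{g_{i,C}}{\omega_{i,C}-\mu}.
\]
So $g^\omega$ has rank $\gamma_k$ at some point of $X_k$; from now on let $g$ be its value there. Near that point, $g^\omega$ is a diffeomorphism onto an open subset of a linear space. Hence there is an analytic curve $q(\lambda)$ in $X_k$, for $\lambda$ near $1$, with $g^\omega(q(\lambda))=\lambda g$. Along it,
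\[
q_{i,C}(\lambda)=\frac{\lambda g_{i,C}}{\omega_{i,C}-\mu_C(\lambda)},\qquad\varphi_C(\mu_C(\lambda))=\frac1\lambda.
\]
The entrywise logarithm of $q(\lambda)$ lies in $u_k+L_k$, and $L_k$ contains the constants. Differentiating gives
\begin{equation}\label{eq:residue}
\left(\frac{\lambda\,\mu_C'(\lambda)}{\mu_C(\lambda)-\omega_{i,C}}\right)_{(i,C)\in E}\in L_k.
\end{equation}
Each $\mu_C$ is a branch of the inverse of the nonconstant rational function $1/\varphi_C$. Continue all these branches along one path in the complex plane, avoiding their finitely many singular points, into a small punctured disk around $0$. The linear equations expressed by~\eqref{eq:residue} persist. The function $\varphi_C$ vanishes at infinity and has only simple poles, all among the numbers $\omega_{i,C}$. So near $0$ each continued branch has the form
\[
\mu_C(\lambda)=\zeta_C+\kappa_C\lambda+O(\lambda^2),\qquad\zeta_C\in\{\omega_{i,C}:i\in C\},\quad\kappa_C\ne0.
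\]
As $\lambda\to0$, the vector in~\eqref{eq:residue} tends to the indicator of $\{(i,C):\omega_{i,C}=\zeta_C\}$, which must therefore lie in $L_k$. But $\omega$ is nonconstant on each block, since $g$ has no zero entry. This indicator is then nonconstant on each block, contradicting (b).

\medskip\noindent\emph{Step 4: conclusion.}
By Step 3, $\mathcal A_k$ is the whole annihilator of $\bigoplus_{j\ne k}\Lambda_j$ in the dual of $\Lambda$. Hence $X_l\subseteq\bigoplus_{j\ne k}\Lambda_j$ for every $k\ne l$, and so $X_l\subseteq\Lambda_l$. Comparing dimensions, $X_l$ is open in the affine space of vectors in $\Lambda_l$ with block sums $1$. If $\gamma_l>0$, then $X_l$ contains a segment $p_l+t\eta$, where $\eta\ne0$ has zero block sums.

Under (a), the products $q_{i,C}q_{j,C}$ belong to $G_l$. They are restrictions of linear functionals, so they are affine along the segment. Thus $\eta_{i,C}\eta_{j,C}=0$ for $i\ne j$. With zero block sums, this gives $\eta=0$, a contradiction.

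Under (b), put $y=\eta/p_l$. The derivative of $\log(p_l+t\eta)$ is $y/(1+ty)$ and lies in $L_l$. Its Taylor coefficients show that $L_l$ contains every entrywise power of $y$. By polynomial interpolation, $L_l$ contains the indicator of each level set of $y$. Since $y$ takes both signs on some block, this contradicts (b).

Therefore $\gamma_l=0$ for every $l$.
\end{proof}

\begin{lemma}\label{lem:hessian}
If $(Z_1w_1,\dots,Z_Kw_K)$ is rigid for all $w$ in an open set of full measure, then the mixture is globally identifiable up to relabeling.
\end{lemma}

\begin{proof}
Let $R=\sum_k(r_k+1)$. Let $\mathcal G\subseteq\R^R$ consist of the parameters with positive weights and with $w$ in the given open set. Call a subset of $\R^E$ \emph{negligible} if it has $R$-dimensional Hausdorff measure zero. Since $\Phi$ is locally Lipschitz, it maps the parameters outside $\mathcal G$, including those with a zero weight, into a negligible set.

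Cover $\mathcal G$ by countably many open sets on which $\Phi$ is an embedding. Their images are analytic $R$-manifolds. For any two of them, the common points at which their germs differ form a negligible set. Indeed, near such a point, one of the analytic equations of the second manifold restricts to a nonzero analytic function on the first. The preimage in $\mathcal G$ of a negligible set is null, because $\Phi$ is an immersion there. It follows that for almost every $(\pi,w)$, every twin $(\pi',w')$ lies in $\mathcal G$, and suitable neighborhoods of the two parameters are embedded onto the same manifold $X$.

We show that $X$ and the point $y=\Phi(\pi,w)$ determine the vectors $\pi_kp_k$, where $p_k=\sigma(Z_kw_k)$. For $a$ near $\pi$, the point $y(a)=\sum_ka_kp_k$ lies in $X$, with tangent space $\TT$ independent of $a$. Write a tangent vector as $\xi=\sum_k(\alpha_kp_k+J(p_k)Z_kv_k)$. It comes from the parameter velocities $\dot a_k=\alpha_k$ and $\dot w_k=v_k/a_k$. So the second fundamental form of $X$ at $y(a)$ in the normal direction $\omega\in\Omega$ is
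\[
\mathrm{II}^{y(a)}_\omega(\xi,\tilde\xi)=\sum_ka_k^{-1}\,v_k^\top H_k(\omega)\,\tilde v_k.
\]
By rigidity, the common kernel of these forms is $\Lambda=\Span\{p_1,\dots,p_K\}$. Thus $\Lambda$ is determined by $X$ and $y$. Moreover, there is a unique operator $D$ on $\TT/\Lambda$ with
\[
\mathrm{II}^{y(a)}_\omega(D\xi,\tilde\xi)=\mathrm{II}^{y}_\omega(\xi,\tilde\xi)\qquad\text{for all }\omega,\xi,\tilde\xi,
\]
namely the one that multiplies each $v_k$ by $a_k/\pi_k$. Its determinant, a version of the classical focal determinant, depends only on $X$, $y$ and the point $y(a)$. Computing it from both parameters gives
\[
\prod_k(a_k/\pi_k)^{r_k}=\prod_k(a'_k/\pi'_k)^{r_k}
\]
near $y$ in $\Lambda$, where $a_k$ and $a'_k$ are the coordinates in the bases $(p_k)$ and $(p'_k)$. Each linear factor equals $1$ at $y$. By unique factorization, there is a permutation $\tau$ with $a_k/\pi_k=a'_{\tau(k)}/\pi'_{\tau(k)}$ as linear forms. Passing to dual bases gives $\pi_kp_k=\pi'_{\tau(k)}p'_{\tau(k)}$. Taking block sums, we get $\pi_k=\pi'_{\tau(k)}$ and $p_k=p'_{\tau(k)}$.

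In particular, $Z_kw_k\in L_{\tau(k)}$. For almost all $w_k$, this forces $L_k\subseteq L_{\tau(k)}$. Following the cycles of $\tau$ gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Lemma~\ref{lem:transfer} to the polynomial of Lemma~\ref{lem:rigid}. This gives the hypothesis of Lemma~\ref{lem:hessian}.
\end{proof}

\section{Identifiability of the DLCL}

We now turn certificates into explicit counts. We begin with disjoint choice sets, as in an experiment that draws new item profiles for every question (Theorem~\ref{thm:dlcl}). We then consider all pairs from one list of items (Proposition~\ref{prop:complete}).

\begin{theorem}\label{thm:dlcl}
Let $d\ge2$ and let the choice sets be pairwise disjoint. For almost all features, the DLCL is locally identifiable if and only if
\begin{equation}\label{eq:dlcl}
\sum_C(|C|-1)\ge2d^2+d-1\qquad\text{and}\qquad\sum_C\min(|C|-1,\,d^2)\ge2d^2.
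\end{equation}
It is globally identifiable if and only if both inequalities are strict.
\end{theorem}

For example, three sets of sizes $d^2+1$, $d^2+1$ and $d+1$ give global identifiability, while two sets never do. Sets of a common size $c\le d^2+1$ give it exactly when there are at least $(2d^2+d)/(c-1)$ of them.

Most of the proof applies to every context mixture, including mixtures of LCLs, so we state that part separately.

\begin{proposition}\label{prop:counts}
Let the choice sets be pairwise disjoint. For almost all features, a context mixture of order $h$ is locally identifiable if and only if
\begin{equation}\label{eq:counts}
N\ge Kdh+K-1\qquad\text{and}\qquad\sum_C\min(|C|-1,\,Kd)\ge Kdh.
\end{equation}
If both inequalities are strict, it is globally identifiable up to relabeling. Condition~\eqref{eq:counts} is necessary for local identifiability for all features, even if the sets overlap.
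\end{proposition}

\begin{proof}
Within one choice set, the differences of the $z^k_{i,C}$ lie in a space of dimension $d$. So any basis has $|T^k_C|-1\le d$. Necessity now follows from Theorem~\ref{thm:local} and the converse part of Lemma~\ref{lem:intervals}.

For sufficiency, call a selection $T$ \emph{balanced} if $|T_C|-1\le d$ for all $C$ and $\sum_C(|T_C|-1)=dh$. We claim that a balanced selection is a basis for component $k$ for almost all features. Its determinant is a polynomial in the features, so one example is enough. Because the sets are disjoint, we may prescribe the means $x_C$ and the differences $x_i-x_{t_C}$ independently. List the $dh$ selected differences set by set, and give them the values $e_1,\dots,e_d$ cyclically. Each $e_a$ then occurs in $h$ different sets. Take $(x_C)_{Q_k}=(\lambda_C,\dots,\lambda_C^{h-1})$ with distinct numbers $\lambda_C$. The matrix of differences splits into $d$ invertible Vandermonde blocks, which proves the claim.

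Assume~\eqref{eq:counts}. Take $Kdh$ tokens, at most $\min(|C|-1,Kd)$ of them from each set $C$. List them set by set and deal them cyclically to the components. Each component gets $dh$ tokens, with at most $d$ from any one set. Applied to these counts, Lemma~\ref{lem:intervals} gives balanced selections with a direct sum. They form a certificate for almost all features. Proposition~\ref{prop:nonres} and Theorem~\ref{thm:local} give local identifiability.

Now suppose both inequalities are strict. They remain true, weakly, if any one $|C|$ is reduced by $1$. The same construction therefore gives a certificate avoiding any prescribed slot.

It remains to check the second half of condition (b). Fix $k$ and a $0/1$ vector $v$ with $v_{i,C}\ne v_{j,C}$ for some $i,j\in C$. There is a balanced selection $T$ avoiding $(i,C)$. After permuting the other items of $C$, we may assume $t_C=j$. In the example above we are free to set $x_i=x_j$ as well. The minor of $[U\ Z_k\ v]$ on the rows $T\cup\{(i,C)\}$ is then
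\[
\pm(v_{i,C}-v_{j,C})\det([U\ Z_k]_{T,\cdot})\ne0.
\]
So $v\notin L_k$ for almost all features. There are finitely many $v$, and Theorem~\ref{thm:global}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dlcl}]
The local statement is Proposition~\ref{prop:counts} with $K=d$ and $h=2$.

Suppose both inequalities are strict. By the same proposition, and because each $[U\ Z_k]$ has full column rank, it suffices to show that $L_k\ne L_l$ for $k\ne l$. We have
\[
\sum_C\min(|C|-1,d)\ge\frac1d\sum_C\min(|C|-1,d^2)>2d.
\]
So we can choose $2d+1$ differences $x_i-x_{t_C}$, at most $d$ from each set, and give them the values $e_1,\dots,e_d$ cyclically. Then $e_1$ occurs in three different sets and every other $e_a$ in two. Take $(x_C)_k=\lambda_C$ and $(x_C)_l=\lambda_C^2$ with distinct $\lambda_C$. The corresponding differences of rows of $[Z_k\ Z_l]$ have rank $2d+1$. Hence, for almost all features, $\dim(L_k+L_l)>m+2d=\dim L_k$.

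Conversely, suppose~\eqref{eq:dlcl} holds with at least one equality. We construct an open set of parameters with twins. When $A=0$, the components are plain logits with design vectors $x_i$. This design is nonresonant for almost all features, by Proposition~\ref{prop:nonres}(i). Apply Lemma~\ref{lem:transfer} with this design to the polynomial $\det(M^\top M)$ of the DLCL. We obtain a parameter $\xi'$ with $A=0$, positive weights and $\pi_1\ne\pi_2$, at which the Jacobian of the DLCL is injective. Let $\xi$ be obtained from $\xi'$ by exchanging $(B_1,\pi_1)$ with $(B_2,\pi_2)$. Because $A=0$, the parameters $\xi$ and $\xi'$ are twins.

If the first inequality is an equality, the number of free parameters is $N$. Then $\Phi$ maps each neighborhood of $\xi'$ onto a neighborhood of $\Phi(\xi)$ in $\Delta$. Every parameter near $\xi$ therefore has a twin near $\xi'$.

Suppose the second inequality is an equality. Since $N>2d^2$, some set $C_0$ has $|C_0|-1>d^2$. Either there is exactly one other set, or the other sets satisfy $\sum_{C\ne C_0}(|C|-1)=d^2$.

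In the first case, the two means differ in every coordinate for almost all features. Each component can then realize any pair of preference vectors on the two sets. Exchanging the preference vectors and weights of components $1$ and $2$ gives a twin whenever $\pi_1\ne\pi_2$.

In the second case, use the coordinates $(A,\Theta,\pi)$, where $\Theta_k=B_k+A_k(x_{C_0})_k$. The probabilities on $C_0$ depend only on $(\Theta,\pi)$ and are unchanged by exchanging $(\Theta_1,\pi_1)$ with $(\Theta_2,\pi_2)$. At $\xi'$, the derivative with respect to $A$ is injective and vanishes on block $C_0$. It is thus an isomorphism onto the space of the $d^2$ free probabilities of the other sets. Given a parameter near $\xi$, perform the exchange. By the implicit function theorem, there is a new value of $A$ near $0$ that restores the probabilities on all other sets. This gives a twin near $\xi'$.
\end{proof}

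The count $2d^2+d$ can also be attained with very few items.

\begin{proposition}\label{prop:complete}
Let $d\ge2$ and let $\CC$ consist of all pairs among $n$ items. For almost all features, the DLCL is globally identifiable if $n\ge2d+1$. It is not even locally identifiable if $n\le2d$.
\end{proposition}

\begin{proof}
If $n\le2d$, then $N\le2d^2-d$ and~\eqref{eq:counts} fails. For the other direction, it suffices to take $n=2d+1$, so that $N=2d^2+d$. Nonresonance holds by Proposition~\ref{prop:nonres}(ii).

For almost all features, the $2d$ pairs along any Hamiltonian path give a basis of differences for component $k$. For an example, start at $0$, take each step $e_a$ with $a\ne k$, then take the step $e_k$ twice, and then take each $e_a$ with $a\ne k$ again. Every direction occurs at two different values of $(x_C)_k$.

By Walecki's theorem~\cite{alspach}, the edges of the complete graph on $2d+1$ vertices split into $d$ Hamiltonian cycles. After any one pair is removed, there remain $d$ edge-disjoint Hamiltonian paths and $d-1$ further pairs. Lemma~\ref{lem:intervals} gives a certificate, so Theorem~\ref{thm:global}(a) applies.

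To exclude relabeling, fix $k\ne l$. Place the items at $0$, $e_k$, $2e_k$, and at $e_a$ and $e_k+2e_a$ for $a\ne k$. The pairs $\{0,e_k\}$, $\{e_k,2e_k\}$, $\{0,e_a\}$ and $\{e_k,e_k+2e_a\}$ show that $\dim L_k=m+2d$. With $B_l=0$ and $A_l=2e_l$, component $l$ produces the utility differences $(x_i)_l^2-(x_j)_l^2$. Suppose component $k$ produces them too. The pairs $\{0,e_k\}$ and $\{e_k,2e_k\}$ force $(A_k)_k=(B_k)_k=0$. The pairs $\{0,e_l\}$ and $\{e_k,e_l\}$ then force $(B_k)_l=1$ and $(A_k)_l=0$. On $\{e_k,e_k+2e_l\}$, component $k$ now gives the difference $2$ instead of $4$, a contradiction. So $[U\ Z_k\ Z_l]$ has rank greater than $m+2d$ at these features, and hence at almost all features.
\end{proof}

\section{Discussion}

For one logit component, identifiability asks for a basis of feature differences. For a mixture on a nonresonant dataset, it asks for one basis per component, placed so that the bases do not interfere. Redundancy then turns local uniqueness into global uniqueness. Theorem~\ref{thm:dlcl} shows that the redundancy is needed: at either threshold, an open set of DLCL parameters has twins, although almost all of them are locally identified. The counts can be used directly in survey design. With six generic features, for instance, the DLCL requires $78$ disjoint pairs, or $9$ disjoint sets of ten items.

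Our results have limits. For $K\ge2$, sufficiency relies on nonresonance, which can fail for features with few levels or for heavily overlapping sets with three or more items. In such datasets a certificate is still necessary, and the sufficient conditions can be applied to any nonresonant subfamily of choice sets, but we have no exact characterization. Theorem~\ref{thm:global} is only a sufficient condition in general. We have matched it with a converse for the DLCL in the settings of Theorem~\ref{thm:dlcl} and Proposition~\ref{prop:complete}. Finally, all statements concern exact probabilities. The number of observed choices needed for accurate estimation near the thresholds remains open.

\end{document}
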